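# Coded Secure Multi-Party Computation with $3t+m$ Workers and the Minimum Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure multi-party computation (MPC) in which honest sources hold private $k\times k$ matrices and each of $N$ workers receives a share of $1/m$ the size of each matrix. A master must obtain a polynomial of the matrices with zero error and perfect privacy. The workers have synchronous private links and a broadcast channel, and a fixed, unknown set of up to $t$ of them is malicious. Hoseini Najarkolaei, Maddah-Ali and Aref solved this problem with $3t+2m-1$ workers, in a number of rounds that grows with the multiplicative depth of the polynomial.

Over any field with at least $N+m$ elements, we give a scheme with the optimum number $N=3t+m$ of workers, who communicate with each other for only two rounds. The first round does not depend on the inputs. The communication is $k^2$ times a polynomial in $N$ and the formula size. We also show that the minimum number of rounds in which $3t+m$ workers can compute every polynomial is two if $m\le t$, and one if $m>t$. Our one-round scheme works whenever $N\ge\max\{3t+m,4t+1\}$, with communication exponential in $N$.

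**Index Terms:** multi-party computation, polynomial sharing, adversarial workers, recovery threshold, round complexity.

## I. Introduction

Data owners who hand a computation to outside machines need it to remain private and correct when some of those machines misbehave. The BGW protocol [2] achieves this with $3t+1$ machines, of which $t$ are malicious and computationally unbounded. However, every machine receives a share as large as the input, which is undesirable for massive matrices.

Coded computing, beginning with schemes such as polynomial codes [3], gives each worker only a coded fraction of the data. Lagrange coded computing [4] and secure distributed matrix multiplication [5] tolerate malicious workers without communication among the workers. In the former, the number of workers grows with the degree of the function. The latter treats matrix products only. Coded MPC [6], [7] lets semi-honest workers interact, and in [6] this makes their number independent of the degree. Hoseini Najarkolaei, Maddah-Ali and Aref [1] extended coded MPC to malicious workers. They proved that $3t+2m-1$ workers suffice for shares of relative size $1/m$. Each multiplication in their scheme takes several rounds of subsharing, verification and complaints.

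General results on MPC already improve on [1]. The sources can use ramp sharing [8], [9] among $3t+m$ workers, who then run a general protocol for the function "correct the errors and evaluate the polynomial." Applebaum, Kachlon and Patra [10] showed that four rounds suffice for perfectly secure general MPC when $N\ge3t+1$, and are necessary when $N\le4t$. Applebaum, Brakerski and Tsabary [11] showed that three rounds suffice when $N\ge4t+1$. To our knowledge, these give the best previous round counts for the present problem at these thresholds.

In this paper, we remove a further round at both thresholds and prove that, with $3t+m$ workers, no more can be removed. The table favors the general protocols by assuming that their last round can be addressed to the master and so need not be counted.

| Scheme | Workers | Rounds among the workers |
|---|---|---|
| [1] | $3t+2m-1$ | grows with the depth |
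| Ramp sharing and [10] | $3t+m$ | 3 |
| Ramp sharing and [11] | $\max\{3t+m,4t+1\}$ | 2 |
| Theorem 1 | $3t+m$ | 2, the first independent of the inputs |
| Theorem 2 (cost exponential in $N$) | $\max\{3t+m,4t+1\}$ | 1, without broadcast |

In the two-round scheme, the workers share oversized random matrices without verifying them. They broadcast the amounts by which the desired equations fail, and then all apply a linear projection that maps every broadcast matrix to zero. After the projection, the sharings are consistent and all the multiplications are correct at once.

Several ingredients come from earlier work. The randomized encoding is that of Ishai and Kushilevitz [12]; see also [13]. Vandermonde combinations of random sharings and masked openings of products appear in [14], [15]. Handling errors through their linear span is related to the pseudo-basis method for secure message transmission [16], [17]. The one-round scheme adapts conditional disclosure on replicated shares from [18] and degree reduction from [11], [19]. The bound $N\ge3t+m$ is the usual ramp-sharing count combined with error correction. Our contributions are the projection scheme, the one-round threshold, and the lower bounds on rounds.

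Sections II and III give the model and the results. Sections IV and V prepare the tools. Sections VI and VII present the schemes and prove their correctness. Section VIII proves privacy, and Section IX proves the converse.

## II. Problem Setting

We use the system of [1]. There are $\Gamma$ honest sources, $N$ workers and a master. Source $\gamma$ holds $X_\gamma\in\mathbb F^{k\times k}$, where $\mathbb F$ is a finite field. The master wants $G(X)$, where $X=(X_1,\dots,X_\Gamma)$ and $G$ is built from the inputs and constant matrices by sums, products and transposes. Throughout, $t\ge1$ and $m\mid k$. All parties have finite, independent, private coins.

A scheme has three steps.

1. **Sharing.** Each source sends each worker a share of $k^2/m$ field symbols.
2. **Computation and communication.** The workers communicate in synchronous *rounds*, over private links and an authenticated broadcast channel. An initial sequence of rounds is *offline* if its prescribed messages do not depend on the shares.
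3. **Reconstruction.** Worker $n$ sends one message $Y_n$ to the master.

Only the rounds of Step 2 are counted.

An unbounded adversary controls a fixed set $\mathcal S$ of at most $t$ workers. In each round, it may wait for the honest messages before choosing its own. The *view* of a set of workers consists of their shares, their coins and everything they receive. A scheme must satisfy the following for every adversary.

- **Correctness.** A fixed decoder recovers $G(X)$ from $Y_1,\dots,Y_N$ with probability one.
- **Privacy for the workers.** The distribution of the view of $\mathcal S$ does not depend on $X$.
- **Privacy for the master.** The joint distribution of this view and $Y_1,\dots,Y_N$ depends on $X$ only through $G(X)$.

**Remark 1:** For uniform inputs, these are the entropy conditions of [1], imposed for all adversaries. The last condition includes the view of $\mathcal S$ because malicious workers can forward it to the master.

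**Definition 1.** A *codeword* for an input of a source is a vector of $N$ shares that has positive probability for that input. The sharing is *rigid* if, for each source, two codewords for the same input that agree in $t$ positions are equal.

The sharing of [1] is rigid, and so is ours.

## III. Main Result

A *formula* for $G$ is an expression in which intermediate results are not reused.

**Theorem 1.** *Let $N=3t+m$ and $|\mathbb F|\ge N+m$. Let $G$ have a formula with $s\ge1$ multiplications. Then $G$ has a two-round scheme whose first round is offline. Apart from the shares, it communicates $(Ns)^{O(1)}k^2$ symbols.*

*With a third round, and the same bound on communication, each $Y_n$ can be made to consist of $k^2/m$ symbols, from which the master obtains $G(X)$ by Reed–Solomon decoding alone.*

**Theorem 2.** *Let $N\ge\max\{3t+m,4t+1\}$ and $|\mathbb F|\ge N+m$. Then every $G$ as above has a one-round scheme with rigid sharing and no broadcast. It communicates $2^{O(N)}(sk\Gamma)^{O(1)}$ symbols.*

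**Theorem 3.** *Every scheme for $G=X_1X_2$, over any finite field, satisfies the following.*

1. *$N\ge3t+m$, and if equality holds, the sharing is rigid.*
2. *If $N=3t+m$, there is at least one round that is not offline.*
3. *If the sharing is rigid and there is only one round, then $N\ge4t+1$.*

**Corollary.** *Let $|\mathbb F|\ge3t+2m$ and $\Gamma\ge2$. The minimum number of workers that can compute every polynomial is $3t+m$. With that many workers, the minimum number of rounds is two if $m\le t$, and one if $m>t$.*

**Remark 2:** For $t=m=20$, the scheme of [1] uses 99 workers. Here 80 workers suffice with two rounds and 81 with one round, while 80 workers with one round do not suffice. The field size in Theorem 1 is the size that [1] needs for its nonzero evaluation points.

**Remark 3:** The offline round can run in parallel with the sharing step, so the whole protocol of Theorem 1 takes three rounds. This does not contradict [10], whose lower bound concerns general functionalities with possibly malicious input holders.

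**Remark 4:** As in [1], the fraction $1/m$ limits the shares sent by the sources and not the working memory. Our costs depend on the formula size, whereas [1] can reuse intermediate results, and we have not optimized the polynomial overhead. Except in the three-round version, the master must also decode a randomized encoding, which requires matrix multiplications.

## IV. Polynomial Sharing

We use the evaluation form of polynomial sharing [9]. Fix distinct elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_m$ of $\mathbb F$ with $\beta_1=0$, and put
$$d=t+m-1.$$

**Definition 2.** Source $\gamma$ splits $X_\gamma$ into $m$ column blocks of equal size. It chooses a uniformly random matrix polynomial $F_\gamma$ of degree at most $d$ such that $F_\gamma(\beta_r)$ is the $r$th block for every $r$. The share of worker $n$ is $F_\gamma(\alpha_n)$.

For each input, every choice of $t$ shares corresponds to exactly one polynomial. Thus any $t$ shares are uniform, and the sharing is rigid.

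A *label* is a $k\times k$ matrix $\Lambda$ whose entries are affine functions of the entries of $X$. We can write $\Lambda=\sum_{r=1}^m\lambda_r(F_1(\beta_r),\dots,F_\Gamma(\beta_r))$ with affine maps $\lambda_r$. The *label polynomials* $\Lambda_r(z)=\lambda_r(F_1(z),\dots,F_\Gamma(z))$ have degree at most $d$ and satisfy
$$\sum_{r=1}^m\Lambda_r(\beta_r)=\Lambda. \tag{1}$$
Worker $n$ can compute $\Lambda_r(\alpha_n)$ from its shares.

## V. Preliminaries

### A. Randomized Encoding of a Polynomial

This subsection gives the encoding of [12] in block form. Consider $(s+1)\times(s+1)$ arrays of $k\times k$ blocks,
$$L=\begin{bmatrix}L_{11}&L_{12}\\L_{21}&L_{22}\end{bmatrix},\qquad \operatorname{dec}(L)=L_{12}-L_{11}L_{21}^{-1}L_{22}.$$
Here the *corner* $L_{12}$ is a single block. The $s\times s$ array $L_{21}$ is *unitriangular*, meaning block upper triangular with identity blocks on the diagonal.

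There is such an array $L(X)$ of labels with $\operatorname{dec}(L(X))=G(X)$. To construct it, move all transposes to the leaves of the formula. Represent a leaf by a labeled edge, a sum by parallel composition, and a product by series composition. The result is an acyclic graph with a start, an end and $s$ internal vertices, and $G$ is the sum of the ordered products along its start-to-end paths.

Order the internal vertices topologically. Let $-L_{11}$, $I-L_{21}$, $L_{22}$ and $L_{12}$ hold the start-to-internal, internal-to-internal, internal-to-end and start-to-end labels, respectively, adding the labels of parallel edges. Since $L_{21}^{-1}=\sum_{i\ge0}(I-L_{21})^i$, the path sum is $\operatorname{dec}(L)$.

Let $\mathbf A$ be strictly block upper triangular. Let $\mathbf B$ vanish outside the first $s$ blocks of its last block column. Their free blocks are the *left* and *right key blocks*, and together they form the *key* $\omega$. Define
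$$E(X;\omega)=(I+\mathbf A)L(X)(I+\mathbf B).$$

**Lemma 1.** *For every key, $\operatorname{dec}(E(X;\omega))=G(X)$. For all $X,X'$, there is a permutation $\psi_{X,X'}$ of the keys, with inverse $\psi_{X',X}$, such that $E(X';\psi_{X,X'}(\omega))-E(X;\omega)$ equals $G(X')-G(X)$ in the corner and zero elsewhere.*

*Proof.* Write $I+\mathbf A=\begin{bmatrix}I&a\\0&T\end{bmatrix}$ and $I+\mathbf B=\begin{bmatrix}I&b\\0&I\end{bmatrix}$. Then
$$E=\begin{bmatrix}L_{11}+aL_{21}&L_{12}+L_{11}b+a(L_{21}b+L_{22})\\TL_{21}&T(L_{21}b+L_{22})\end{bmatrix},$$
and substitution gives $\operatorname{dec}(E)=\operatorname{dec}(L)$. For fixed $X$, the map $(a,T,b)\mapsto(E_{11},E_{21},E_{22})$ is a bijection onto the triples with $E_{21}$ unitriangular. Let $\psi_{X,X'}$ match the keys that give the same triple. The claim about the corner follows from $E_{12}=G(X)+E_{11}E_{21}^{-1}E_{22}$. ∎

### B. Projections

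Let $J\ge1$ and $K=(J+1)k$. Call a matrix *tall* if it is $K\times k$, *wide* if it is $k\times K$, and *large* if it is $K\times K$. Given $U\in\mathbb F^{k\times K}$ and $V\in\mathbb F^{K\times k}$, define $\pi(W)$ to be $UW$, $WV$ or $UWV$ in these three cases. For $k\times k$ matrices, put $\pi(W)=W$. We apply $\pi$ to polynomials coefficientwise. If $P$ has $k$ columns and $Q$ has $k$ rows, then
$$\pi(PQ)=\pi(P)\pi(Q). \tag{2}$$

**Lemma 2.** *For any list of $J$ tall, wide or large matrices, there are $U$ and $V$ of rank $k$ such that $\pi$ maps the whole list to zero.*

*Proof.* The tall matrices have at most $Jk=K-k$ columns in total. Choose for $U$ any $k$ independent rows that annihilate them. The wide matrices, together with the matrices $UW$ for large $W$, have at most $K-k$ rows in total. Choose for $V$ any $k$ independent columns that annihilate these. ∎

## VI. Computing an Arbitrary Polynomial in Two Rounds

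In this section $N=3t+m$, so $N-t=d+t+1$.

### A. Wires and Gates

A *wire* with *value* $W$ is a tuple $(W_1,\dots,W_m)$ of matrix polynomials of degree at most $t$, with $W_r(\beta_r)=W$ for every $r$. We assign a tall wire to each left key block and a wide wire to each right key block.

Each block $E_e$ of $E$ is a label $\Lambda_e$ plus a sum of terms $\Lambda B$, $A\Lambda$ and $A(\Lambda B)$. Here $\Lambda$ is a label, and $A$ and $B$ are left and right key blocks. We assign a *gate* to each multiplication in each term, which gives $O(s^3)$ gates. A gate has operand tuples $(P_r)$ and $(Q_r)$ and an output wire, as follows.

| Product | $(P_r)$ | $(Q_r)$ | Output wire |
|---|---|---|---|
| $\Lambda\cdot B$ | label polynomials of $\Lambda$ | wire of $B$ | wide |
| $A\cdot\Lambda$ | wire of $A$ | label polynomials of $\Lambda$ | tall |
| $A\cdot(\Lambda B)$ | $(A_1,0,\dots,0)$, from the wire of $A$ | output wire of $\Lambda\cdot B$ | large |

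In every case $\deg(P_rQ_r)\le d+t$. By (1) and the definition of a wire, $\sum_rP_r(\beta_r)Q_r(\beta_r)$ is the product of the values of the two operands. Let $\mathcal G_e$ be the set of final gates of the terms of $E_e$.

Let $\mathcal L$ be the set of all lists $\Omega$ of polynomials that consist of:

1. one wire for each key block, with an arbitrary value;
2. for each gate $g$, polynomials $M_{g,1},\dots,M_{g,m}$ of the output shape and degree at most $d+t$, and an output wire $(W_{g,r})$ with value $\sum_rM_{g,r}(\beta_r)$;
3. for each block $e$, wide polynomials $Z_{e,1},\dots,Z_{e,m}$ of degree at most $d$, with $\sum_rZ_{e,r}(\beta_r)=0$.

No multiplicative relation is imposed. All the conditions are linear, so $\mathcal L$ is a vector space over $\mathbb F$.

### B. The Scheme

Let $J$ be the total number of matrices to be broadcast in Algorithm 1. This number does not depend on $K$. Missing or malformed messages are read as zero.

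---

**Algorithm 1: Computation by projection**

**1- Sharing phase.** The sources share their inputs as in Definition 2.

**2- Offline round.** Each worker $j$ chooses $\Omega_j$ uniformly from $\mathcal L$ and sends $\Omega_j(\alpha_n)$ to each worker $n$. From the received lists $\Omega_{j\to n}$, worker $n$ forms
$$\Omega^{(\ell)}[n]=\sum_{j=1}^N\alpha_j^\ell\,\Omega_{j\to n},\qquad \ell=0,\dots,t.$$
For a position $P$ in the list, $P^{(\ell)}[n]$ denotes the corresponding component. The components with $\ell\ge1$ are called *checksums*. If $P$ is a label polynomial or zero, put $P^{(0)}[n]=P(\alpha_n)$, and $P^{(\ell)}[n]=0$ for $\ell\ge1$.

**3- Broadcast round.** Worker $n$ broadcasts its checksums. For every gate $g$ and every $r$, with $(P,Q,M)=(P_r,Q_r,M_{g,r})$, it also broadcasts
$$C[n]=P^{(0)}[n]Q^{(0)}[n]-M^{(0)}[n]+\sum_{\ell=1}^t\Big(R_\ell\,Q^{(\ell)}[n]+P^{(\ell)}[n]\,\tilde R_\ell\Big). \tag{3}$$
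Here $R_\ell$ and $\tilde R_\ell$ are fresh, private, uniform matrices of the shapes of $P$ and $Q$, respectively.

**4- Reconstruction phase.** By a fixed rule, every worker computes $U,V$ as in Lemma 2 for the list of all broadcast matrices. For every $e$ and $r$, worker $n$ sends the master
$$\Lambda_{e,r}(\alpha_n)+\mathbb 1_{r=1}\sum_{g\in\mathcal G_e}\pi\big(W_{g,1}^{(0)}[n]\big)+\pi\big(Z_{e,r}^{(0)}[n]\big). \tag{4}$$
The master decodes these $N$ values to a polynomial $O_{e,r}$ of degree at most $d$. It forms the array with blocks $\sum_rO_{e,r}(\beta_r)$ and applies $\operatorname{dec}$.

---

A list has $O(ms^3)$ polynomials, so $J=O(Ntms^3)$. Every matrix has at most $(J+1)^2k^2$ entries. This gives the communication bound of Theorem 1.

### C. Correctness

In analyzing our schemes we may assume $|\mathcal S|=t$, by adding to $\mathcal S$ workers who follow the protocol. Put
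$$\kappa(z)=\prod_{j\in\mathcal S}\Big(1-\frac z{\alpha_j}\Big)=\sum_{\ell=0}^t\kappa_\ell z^\ell,\qquad \hat\Omega=\sum_{j\notin\mathcal S}\kappa(\alpha_j)\,\Omega_j\in\mathcal L.$$
The list $\hat\Omega$ is used only in the analysis. Write $\hat P$ for its component in position $P$, and put $\hat P=P$ for label polynomials and zero.

In $\sum_\ell\kappa_\ell\Omega^{(\ell)}[n]$, the message of worker $j$ has coefficient $\kappa(\alpha_j)$, which vanishes for $j\in\mathcal S$. Since $\kappa_0=1$, every honest $n$ satisfies
$$P^{(0)}[n]=\hat P(\alpha_n)-\sum_{\ell=1}^t\kappa_\ell P^{(\ell)}[n]. \tag{5}$$

**Lemma 3.** *In every execution, $\pi(P^{(0)}[n])=\pi(\hat P(\alpha_n))$ for every honest $n$. Moreover, for every gate $g$ and every $r$,*
$$\pi\big(\hat P_r\hat Q_r-\hat M_{g,r}\big)=0. \tag{6}$$

*Proof.* The map $\pi$ annihilates all checksums, so (5) gives the first claim. It also annihilates $C[n]$. Applying $\pi$ to (3) and using (2), we find that the polynomial in (6) vanishes at $\alpha_n$ for every honest $n$. There are $d+t+1$ such points, and the degree is at most $d+t$. ∎

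Let $\omega$ be the key whose blocks are the projected values of the key wires of $\hat\Omega$. Evaluate (6) at $\beta_r$ and sum over $r$. This shows that the projected value of each output wire is the product of the projected values of its operands. Hence the polynomials
$$D_{e,r}=\Lambda_{e,r}+\mathbb 1_{r=1}\sum_{g\in\mathcal G_e}\pi(\hat W_{g,1})$$
satisfy
$$\sum_rD_{e,r}(\beta_r)=E_e(X;\omega). \tag{7}$$

By Lemma 3, the honest messages (4) are evaluations of $D_{e,r}+\pi(\hat Z_{e,r})$, which has degree at most $d$. Since $N=d+1+2t$, Reed–Solomon decoding corrects the other $t$ values and returns this polynomial as $O_{e,r}$. By (7) and the condition on the $Z_{e,r}$, the master obtains $E(X;\omega)$. By Lemma 1, it outputs $G(X)$.

### D. Delivering Shares of the Result

For the three-round version, add to each list a wide polynomial $\Theta$ of degree at most $d$. Let $\theta$ consist of the first $k/m$ columns of $\pi(\hat\Theta)$, and put $H=[\theta(\beta_1),\dots,\theta(\beta_m)]$. By Lemma 3, each honest worker $n$ knows $\theta(\alpha_n)$.

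For the corner block $e$, worker $n$ adds $\theta(\alpha_n)$ to the $r$th column block of (4). In the third round, the workers broadcast the messages (4) instead of sending them to the master. By the argument above, each honest worker decodes $G(X)+H$.

Let $p$ be the polynomial of degree less than $m$ whose values at the $\beta_r$ are the column blocks of $G(X)+H$. Worker $n$ sends $Y_n=p(\alpha_n)-\theta(\alpha_n)$. The master decodes $p-\theta$ and reads $G(X)$ from its values at the $\beta_r$.

## VII. Computing an Arbitrary Polynomial in One Round

Now let $N\ge\max\{3t+m,4t+1\}$. The sources again use Definition 2. The workers run, in parallel and with independent coins, one *instance* for each pair of sets $\mathcal H\subseteq\mathcal I\subseteq\{1,\dots,N\}$ with $|\mathcal I|=N-t$ and $|\mathcal H|=2t+1$. In an instance, each $j\in\mathcal I$ submits a vector $w_j$, and $\mathcal H$ evaluates for the master a map $\Phi$ of degree at most two in $w=(w_j)$.

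### A. The Quadratic Map

The vector $w_j$ contains the shares of worker $j$ and the triples specified below. It also contains one uniform contribution to each *common scalar*, which is defined as the sum of its contributions. Every use of a common scalar below takes a fresh one.

Let $\epsilon$ be the syndrome of all submitted shares with respect to the Reed–Solomon code of degree at most $d$ on $\mathcal I$. Let $\tilde X$ be the input interpolated from a fixed set of $d+1$ submitted positions. Both are linear in $w$. The set $\mathcal I$ has at least $N-2t\ge d+1$ honest members, so $\epsilon=0$ implies $\tilde X=X$.

Form a key $\omega$ from common scalars. Each scalar entry of $E(\tilde X;\omega)$ is a sum of products $abc$ of three affine functions of $w$. For each product, take polynomials $a(z),b(z),c(z)$ of degree at most $t$, with constant terms $a,b,c$ and common scalars as their other coefficients. Take also a polynomial $\zeta(z)$ of degree at most $3t$ with common scalars as coefficients. For one product of each entry, replace $\zeta(0)$ so that the values $\zeta(0)$ of that entry sum to zero. Put
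$$f(z)=a(z)b(z)c(z)+\zeta(z).$$

For each product, worker $j\in\mathcal I$ submits a triple $(p,q,\mu)$, with $p,q$ uniform and $\mu=pq$. Write $a_j=a(\alpha_j)$, and similarly $b_j,c_j,\zeta_j$. With common scalars $\rho_1,\rho_2,\rho_3$, define
$$\begin{aligned}
e_1&=a_j-p, & e_2&=b_j-\rho_1, & e_3&=c_j-q,\\
e_4&=b_jq+\rho_1e_3-\rho_2, & e_5&=b_jp-\rho_3, & e_6&=b_j\mu+\zeta_j+\rho_2e_1+\rho_3e_3,
\end{aligned}$$
and $e_7=\mu-pq$. These have degree at most two in $w$, and expansion gives
$$e_1e_2e_3+e_1e_4+e_3e_5+e_6=f(\alpha_j)+b_je_7. \tag{8}$$

Let $\mathbf e$ list these quantities for all products and all $j$. With a matrix $\mathbf R$ of common scalars, define
$$\Phi(w)=(\epsilon,\ \mathbf e+\mathbf R\epsilon).$$

Given $\Phi(w)$, the master returns $\perp$ if $\epsilon\ne0$ or some $e_7\ne0$. Otherwise it interpolates every $f$ from (8), which is possible because $|\mathcal I|\ge3t+1$. Summing the values $f(0)$ of each entry gives $E(X;\omega)$, and the master returns $G(X)$. Thus the result is $G(X)$ or $\perp$, whatever the malicious workers submit. It is $G(X)$ if $\mathcal I$ is honest.

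### B. Evaluating the Quadratic Map

---

**Algorithm 2: The instance $(\mathcal I,\mathcal H)$**

**1- Communication round.** Each $j\in\mathcal I$ splits each entry of $w_j$ into uniformly random additive *pieces*, indexed by the $t$-subsets $\mathcal T$ of $\mathcal H$. It sends piece $\mathcal T$ to the $t+1$ workers in $\mathcal H\setminus\mathcal T$.

For $n\ne n'$ in $\mathcal H$, let $x_{n,n'}$ be worker $n$'s copy of the vector of pieces held by both. In the same round, for each $n<n'$, worker $n$ sends $n'$ a uniform pad of the length of this vector. It also sends a uniformly random affine map $h_{n,n'}$ from such vectors to the output space of $\Phi$.

**2- Reconstruction phase.** Expand $\Phi$ in the pieces. Any two pieces have a common holder, so each monomial can be assigned publicly to a worker who holds its factors. Let $\varphi_n$ be the part assigned to $n$, evaluated on its copies. Worker $n\in\mathcal H$ sends the master each $x_{n,n'}$ plus the pad of that pair, and
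$$y_n=\varphi_n+\sum_{n'>n}h_{n,n'}(x_{n,n'})-\sum_{n'<n}h_{n',n}(x_{n,n'}).$$
The instance returns $\perp$ if the two padded copies of some pair differ. Otherwise the master treats $\sum_ny_n$ as $\Phi(w)$ and proceeds as in Subsection A.

---

Call an instance *consistent* if the honest holders of each piece have equal copies. Every piece has an honest holder, so a consistent instance defines $w_j$ for the malicious workers too.

### C. Correctness

The master finds a set $\mathcal I$ for which all instances $(\mathcal I,\mathcal H)$ return the same value other than $\perp$, and it outputs that value.

Such a set exists, since the $N-t$ honest workers form one. Conversely, every $\mathcal I$ contains an honest set $\mathcal H$, because $N-2t\ge2t+1$. If that instance is inconsistent, it returns $\perp$. If it is consistent, then $\sum_ny_n=\Phi(w)$, so it returns $G(X)$ or $\perp$. Hence the output is $G(X)$.

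## VIII. Proof of Privacy for the Proposed Schemes

By conditioning on the adversary's coins, we may assume that it is deterministic.

### A. Proof of Privacy for Two Rounds

Fix inputs $X,X'$ and a value $\nu$ of the adversary's view. For privacy for the master, assume $G(X)=G(X')$ and include the final messages in $\nu$. The value $\nu$ determines all the adversary's messages, and also $U$ and $V$. Fix $U^+,V^+$ with $UU^+=I$ and $V^+V=I$.

The honest coins consist of the $F_\gamma$, the honest lists $\Omega_j$, and the honest matrices $R_\ell,\tilde R_\ell$. They are uniform on a set whose size does not depend on the input. We construct a bijection between the coins that produce $\nu$ under $X$ and those that produce $\nu$ under $X'$. Primes denote the new quantities.

To *shift a wire by $\delta$* means to add $\delta\,\kappa(z)/\kappa(\beta_r)$ to its $r$th polynomial, for every $r$. This adds $\delta$ to its value. It preserves the degree bound and the evaluations at the *corrupted points* $\alpha_j$, $j\in\mathcal S$.

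**Step 1 (inputs).** Let $F'_\gamma$ be the unique sharing polynomial of $X'_\gamma$ that agrees with $F_\gamma$ at the corrupted points. All label polynomials keep their values at these points.

**Step 2 (key).** Put $\omega'=\psi_{X,X'}(\omega)$. In $\hat\Omega$, shift the wire of each left key block $A$ by $U^+(A'-A)$. Shift the wire of each right key block $B$ by $(B'-B)V^+$. The projected key is now $\omega'$.

**Step 3 (gates).** Process the gates $\Lambda\cdot B$ first, and then the others. For a gate $g$, put
$$\hat M'_{g,r}=\hat M_{g,r}+\hat P'_r\hat Q'_r-\hat P_r\hat Q_r,$$
and shift its output wire by $\sum_r(\hat M'_{g,r}-\hat M_{g,r})(\beta_r)$. The change in $\hat M_{g,r}$ has degree at most $d+t$ and vanishes at the corrupted points. The polynomials $\hat P_r\hat Q_r-\hat M_{g,r}$ are unchanged. Therefore (6), and hence (7), hold for the primed quantities.

**Step 4 (output masks).** For privacy for the workers, leave the $\hat Z_{e,r}$ unchanged. For privacy for the master, put
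$$\hat Z'_{e,r}=\hat Z_{e,r}+(D_{e,r}-D'_{e,r})V^+.$$
The change has degree at most $d$ and vanishes at the corrupted points. By Lemma 1, $E(X;\omega)=E(X';\omega')$, so (7) gives $\sum_r\hat Z'_{e,r}(\beta_r)=0$. The polynomials $D_{e,r}+\pi(\hat Z_{e,r})$ are unchanged.

**Step 5 (honest lists).** By Steps 2–4, $\Delta=\hat\Omega'-\hat\Omega$ lies in $\mathcal L$ and vanishes at the corrupted points. There are at least $t+1$ honest workers, so we can fix scalars $\eta_j$ with
$$\sum_{j\notin\mathcal S}\eta_j\alpha_j^\ell=\mathbb 1_{\ell=0},\qquad \ell=0,\dots,t.$$
Put $\Omega'_j=\Omega_j+\eta_j\Delta$. This changes neither the first-round messages to $\mathcal S$ nor any honest checksum. Since $\sum_j\eta_j\kappa(\alpha_j)=1$, it changes $\hat\Omega$ to $\hat\Omega'$, as required.

**Step 6 (private masks).** For honest $n$, substituting (5) into (3) gives
$$\begin{aligned}
C[n]={}&(\hat P\hat Q-\hat M)(\alpha_n)+\sum_{\ell=1}^t\kappa_\ell M^{(\ell)}[n]\\
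&+\sum_{\ell=1}^t\Big(\big(R_\ell-\kappa_\ell P^{(0)}[n]\big)Q^{(\ell)}[n]+P^{(\ell)}[n]\big(\tilde R_\ell-\kappa_\ell\hat Q(\alpha_n)\big)\Big).
\end{aligned}$$
Translate $R_\ell$ and $\tilde R_\ell$ so that $R_\ell-\kappa_\ell P^{(0)}[n]$ and $\tilde R_\ell-\kappa_\ell\hat Q(\alpha_n)$ keep their old values. By Steps 3 and 5, $C[n]$ is then unchanged.

With the new coins, the adversary receives the same shares and first-round messages, so it sends the same first-round messages. It then sees the same honest broadcasts and makes the same broadcasts itself. In particular, $U$ and $V$ are the same. In the case of the master, Step 4 and Section VI-C show that the honest final messages are also the same. Thus the new coins produce $\nu$ under $X'$.

The same construction with $X$ and $X'$ exchanged reverses every step. The map is therefore a bijection, and $\nu$ has the same probability under both inputs.

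### B. Proof of Privacy with the Third Round

Include the added term $\theta$ in the polynomials $D_{e,r}$ of the corner. Before Step 4, let $\theta'$ be the sharing polynomial of $H+G(X)-G(X')$ that agrees with $\theta$ at the corrupted points. Add $[\theta'-\theta,\ 0]\,V^+$ to $\hat\Theta$.

By Lemma 1, $\sum_r(D_{e,r}-D'_{e,r})(\beta_r)=0$ now holds for all $X,X'$. We can therefore always use the second choice in Step 4, which preserves the third-round broadcasts. This proves privacy for the workers. If $G(X)=G(X')$, then $\theta'=\theta$ and $p'=p$, so the final messages are preserved too. This completes the proof of Theorem 1. ∎

### C. Proof of Privacy for One Round

In each instance, the adversary misses at least one piece of each honest entry, namely any piece with $\mathcal T\supseteq\mathcal S\cap\mathcal H$. Hence the messages it receives are independent of the codewords and of all honest vectors $w_j$. Its shares are uniform, so privacy for the workers holds.

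Now condition on its view and on the codewords. This fixes the adversary's messages, which instances are consistent, and the malicious vectors $w_j$ in those instances. The instances remain independent, and the random entries of the honest vectors keep their prescribed distribution. It suffices to show that, in each instance, the distribution of the honest final messages is determined by the view and $G(X)$.

**Step 1 (reduction to $\Phi$).** For a pair consisting of an honest and a malicious worker, the view determines the honest worker's copy, pad and affine map. For two honest workers, the padded copies are uniform subject to their difference, which the view determines.

A uniformly random affine map takes independent uniform values at two distinct points. In an inconsistent instance, the maps of the honest pairs therefore make the honest $y_n$ jointly uniform.

In a consistent instance, the honest $y_n$ are uniform subject to their sum. That sum is $\Phi(w)$ plus terms determined by the view. These terms come from the maps of the mixed pairs and from the parts $\varphi_n$ assigned to malicious workers, evaluated on the honest copies. It remains to examine $\Phi(w)$.

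**Step 2 (distribution of $\Phi$).** The common scalars are independent and uniform, since each has an honest contribution. The syndrome $\epsilon$ depends only on how the malicious workers changed their shares, so the view determines it. If $\epsilon\ne0$, then $\mathbf e+\mathbf R\epsilon$ is uniform.

Suppose $\epsilon=0$, and condition on $\omega$ and all the polynomials $a,b,c,\zeta$. The scalars $\rho_i$ make every triple $(e_2,e_4,e_5)$ independently uniform. For honest $j$, the pair $(e_1,e_3)$ is also independently uniform, and $e_7=0$. For malicious $j$, the values $e_1,e_3,e_7$ are determined by $a_j,c_j$ and the view. In both cases (8) determines $e_6$. Thus $\mathbf e$ can be sampled from the view, the polynomials $f$, and the values $(a_j,b_j,c_j)$ for $j\in\mathcal S\cap\mathcal I$.

These last values are evaluations at no more than $t$ nonzero points, so they are uniform and independent of $\omega$. Given $\omega$ and the polynomials $a,b,c$, the polynomials $f$ are uniform subject to their constant terms summing to the entries of $E(X;\omega)$. By Lemma 1, the distribution of $E(X;\omega)$ depends only on $G(X)$. This completes the proof of Theorem 2. ∎

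## IX. Proof of the Converse

Let $G=X_1X_2$. An *execution* means one that has positive probability for some adversary. We use the following observation, which is similar in spirit to the round reduction of [10].

**Lemma 4.** *Let $\mathcal S,\mathcal S'$ be disjoint sets of at most $t$ workers each. Suppose that only $\mathcal S$ deviates in one execution and only $\mathcal S'$ deviates in another. If the final messages from outside $\mathcal S\cup\mathcal S'$ agree, then the values of $G$ agree.*

*Proof.* In the first execution, let $\mathcal S$ send its final messages from the second. In the second, let $\mathcal S'$ send its final messages from the first. The master then receives the same messages in both. ∎

### A. Number of Workers and Rigidity

Codewords of a source for different inputs differ in at least $2t+1$ positions. Otherwise, split the differing positions into sets $\mathcal S,\mathcal S'$ of size at most $t$, and set the other input to $I$. Run the protocol on the word that follows the first codeword on $\mathcal S'$ and the second elsewhere. This is an execution for the first input with $\mathcal S$ malicious, and for the second with $\mathcal S'$ malicious. That contradicts correctness.

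Put $q=|\mathbb F|^{k^2/m}$. Fix a codeword $u$ and a set $\mathcal T$ of $t$ workers. By privacy for the workers, each of the $q^m$ inputs has a codeword that agrees with $u$ on $\mathcal T$. The distance bound gives $N>3t$. It also shows that such codewords for different inputs differ on every set $\mathcal W$ of $N-3t$ positions outside $\mathcal T$. Hence $q^{N-3t}\ge q^m$, that is, $N\ge3t+m$.

If equality holds, each input gives exactly one restriction to $\mathcal W$, and every restriction occurs. Since $\mathcal T$ and $\mathcal W$ are arbitrary, the sharing is rigid. This proves part 1 of Theorem 3.

In the case of equality, we may also change one position of $u$ within any set of $t+m$ positions, and the result on that set extends to a codeword for a different input. Since $t\ge1$, we obtain:

$(\ast)$ *For every codeword and every set of $m$ positions, some codeword for a different input agrees with it on that set.*

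### B. Offline Rounds Do Not Suffice

Suppose that $N=3t+m$ and that all rounds, if any, are offline. Fix disjoint sets $\mathcal T$ and $\mathcal W$ of $t$ and $m$ workers. Take an honest execution with inputs $(0,0)$. By privacy for the master, there is an honest execution with inputs $(0,I)$ that has the same view of $\mathcal T$ and the same final messages. By rigidity, source 1 uses the same codeword $u$ in both.

By $(\ast)$, some codeword $u'$ for an input $X_1\ne0$ agrees with $u$ on $\mathcal W$. Replace $u$ by $u'$ in both executions. The messages among the workers do not change. The workers in $\mathcal W$ keep their old views, and those in $\mathcal T$ have equal views in the two new executions. So the final messages of $\mathcal T\cup\mathcal W$ agree, while the products are $0$ and $X_1$. Only $2t$ workers remain, which contradicts Lemma 4. This proves part 2.

### C. One Round Requires $4t+1$ Workers

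Suppose that the sharing is rigid, there is one round, and $N\le4t$. Since $N>3t$, we can partition the workers into $\mathcal P_1,\dots,\mathcal P_4$, with $|\mathcal P_1|=|\mathcal P_2|=t$ and $|\mathcal P_3|,|\mathcal P_4|\le t$.

Choose honest executions $\mathcal E_{ab}$ with inputs $(aI,bI)$, for $a,b\in\{0,1\}$, as follows.

- Choose $\mathcal E_{00}$ arbitrarily.
- By privacy for the master, choose $\mathcal E_{01}$ with the same view of $\mathcal P_1$ and the same final messages as $\mathcal E_{00}$.
- By privacy for the workers, choose $\mathcal E_{1b}$ with the same view of $\mathcal P_2$ as $\mathcal E_{0b}$, for $b=0,1$.

The view of either $\mathcal P_1$ or $\mathcal P_2$ determines all broadcasts and all messages between these two groups. These are therefore the same in the four executions.

Let $u_{ab}$ and $v_{ab}$ be the codewords of the two sources. Rigidity on $\mathcal P_1$ gives $u_{00}=u_{01}$. Rigidity on $\mathcal P_2$ then gives
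$$u_{10}=u_{11},\qquad v_{10}=v_{00},\qquad v_{11}=v_{01}.$$
Since $v_{00}$ and $v_{01}$ agree on $\mathcal P_1$, the group $\mathcal P_1$ has the same shares in $\mathcal E_{10}$ and $\mathcal E_{11}$.

We now modify these two executions.

- In $\mathcal E_{10}$, let $\mathcal P_4$ deviate by sending $\mathcal P_1$ its private messages from $\mathcal E_{11}$.
- In $\mathcal E_{11}$, give $\mathcal P_1$ its coins from $\mathcal E_{10}$, which is possible because the coins are independent. Let $\mathcal P_3$ deviate by sending $\mathcal P_1$ its private messages from $\mathcal E_{10}$.

With only one round, an honest worker's messages to other workers depend only on its own shares and coins. Hence $\mathcal P_1$ has the same view in the two modified executions. The views of $\mathcal P_2$ are those of $\mathcal E_{00}$ and $\mathcal E_{01}$, in which its final messages coincide. Thus $\mathcal P_1\cup\mathcal P_2$ sends the same final messages in both, while the products are $0$ and $I$. This contradicts Lemma 4 and completes the proof of Theorem 3. ∎
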